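# Tightening Adversarial PAC-Bayesian Bounds with Second-Order Statistics: Boxes Are the Worst Convex Sets up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for adversarial training charge for the information needed to keep random weights inside a set of tolerated perturbations. We determine, up to a universal constant in the noise level, how well the covariance of the weights controls this cost when the set is convex. Suppose that standard Gaussian noise conditioned on a symmetric convex set has covariance $\Sigma$. For every $q\ge1$, dividing the noise level by $C\sqrt q$ brings the cost down to at most

$$-\tfrac12\ln\det\big(I-(I-\Sigma)^q\big).$$

For every $\Sigma$ and $q$, a box with the same covariance attains this value, up to the constant $C$. Thus weights that are independent in their principal axes are the worst case at all smaller noise levels. For $q=2$, the cost is the squared Frobenius norm of $I-\Sigma$, up to a logarithm of the smallest eigenvalue. The result extends to all strongly log-concave posteriors, and gives an adversarial generalization bound for any network with a convex set of tolerated perturbations. The same tools raise the exponent in the small-ball estimate of Paouris, Tikhomirov and Valettas for general norms from $1/4$ to the optimal value $1$.

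## 1. Introduction

Adversarial training [17] fits a network to the worst perturbations of its training inputs. Whether the resulting robustness carries over to unseen inputs is commonly studied in the PAC-Bayesian framework [8, 19, 21]. One adds noise to the weights, requires the noise to leave the outputs nearly unchanged, and pays the Kullback–Leibler (KL) divergence from a prior.

Jin, Yi, Huang, Schewe and Huang [11] proposed that second-order statistics of the weights control this trade-off. They derived a bound for correlated Gaussian noise. They estimated the correlation from noise restricted to a region of nearly constant loss, and penalized its Frobenius norm during training. Their method is called S²O.

Restricted noise, however, is not Gaussian. Since Gaussians maximize entropy, inserting its covariance into the Gaussian formula gives only a *lower* bound on its KL divergence. This leaves the question behind S²O unanswered: **what is the best bound that the covariance of the weights can certify?**

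We answer this question up to universal constants, for convex sets of tolerated perturbations and priors no wider than the sampling noise. The network and the attack are arbitrary. The answer is the family

$$D_q(\Sigma)=-\tfrac12\ln\det\big(I-(I-\Sigma)^q\big),\qquad q\ge1. \tag{1}$$

In Sec. 3, we show that reducing the noise level by $C\sqrt q$ always allows a posterior of cost $D_q(\Sigma)$, and that boxes allow nothing better. The case $q=1$ contains the log-determinant of [11]. The case $q=2$ justifies a Frobenius penalty (Sec. 4).

Larger $q$ reveals an effect that the determinant misses. The sampled posterior can have divergence almost linear in the number of weights, while its covariance proves that a bounded cost suffices at a constant fraction of the noise level. Correlating the weights, with the same marginal variances, can destroy this effect (Sec. 5).

The proof combines three martingales. The first handles weakly constrained directions through a small-set expansion inequality for random projections. The other two use stochastic localization and Letwin's variance inequality [14]. Our results are theoretical, and the constant $C$ is large.

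## 2. Preliminaries

**Basic Notation.** The predictor $f_w$ has weights $w\in\mathbb R^N$. The training set $\mathcal S$ consists of $m\ge8$ independent samples $(s,y)$ from $\mathcal D$. We write $G$ for a standard Gaussian vector, $W_t$ for a standard Brownian motion, and $|\cdot|$ for the Euclidean norm. Inside $\mathrm{KL}$, a random vector stands for its law. Throughout, $C=3072$.

We write $Y\le_{\rm cx}X$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(X)$ for all convex $\varphi$. Then $Y$ has the same mean as $X$, and lies almost surely in every closed convex set that supports $X$.

**Margin Loss.** The adversary may replace $s$ by any point of a set $\mathcal A(s)$. Assuming measurability, put

$$\mathcal L_{\gamma,\mathcal D'}(f_w)=\mathbb P\Big[\exists s'\in\mathcal A(s):\ f_w(s')[y]\le\gamma+\max_{j\ne y}f_w(s')[j]\Big],$$

and let $\mathcal L_{\gamma,\mathcal S'}$ be its empirical version.

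**Tolerance Sets.** A *tolerance set* for $w$ is a closed symmetric convex set $K$ with nonempty interior such that

$$\|f_{w+u}(s')-f_w(s')\|_\infty\le\gamma/4$$

for all $u\in K$ and all attacked inputs $s'$. For example, consider an $n$-layer ReLU network with weight matrices $\mathbf W_l$ and attacked inputs of norm at most $b_0$. By [19, Lem. 2], the constraints

$$\|\mathbf U_l\|_2\le\frac{\|\mathbf W_l\|_2}{n}\min\Big\{1,\frac{\gamma}{4eb_0\prod_j\|\mathbf W_j\|_2}\Big\},\qquad l=1,\dots,n,$$

define a tolerance set.

**Known Results.** We call $X$ *strongly log-concave* if it has density $e^{-V}$ with respect to $\mathcal N(0,I)$, where $V$ is convex and may take the value $+\infty$. Besides standard stochastic calculus and trace inequalities, we use four results.

- **(F1)** [3] A strongly log-concave vector has the law of $T(G)$ for a Lipschitz map $T$ whose Jacobian is symmetric, with $0\preceq\nabla T\preceq I$ almost everywhere.
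- **(F2)** [14, Thm. 1.2] If $\xi$ is log-concave with mean zero and covariance $I$, then $\mathrm{Var}\langle\Theta\xi,\xi\rangle\le8\|\Theta\|_F^2$ for all symmetric $\Theta$. By duality, $\|\mathbb E[\langle\xi,v\rangle\xi\xi^\top]\|_F^2\le8$ for unit vectors $v$.
- **(F3)** [16] The function $g(A,\Theta)=\int_0^\infty\mathrm{tr}[\Theta(A+xI)^{-1}\Theta(A+xI)^{-1}]\,dx$ is jointly convex in $A\succ0$ and symmetric $\Theta$.
- **(F4)** [13] For an adapted drift $u$, the process $W_t+\int_0^tu_r\,dr$ has divergence at most $\frac12\mathbb E\int|u_t|^2dt$ from Brownian motion.

## 3. Adversarial Generalization Bound

For a fixed prior $P$ and a loss with values in $[0,1]$, the PAC-Bayesian theorem [18] states that, with probability at least $1-\delta$, every posterior $Q$ satisfies

$$\mathbb E_Q\mathcal L_{\mathcal D'}\le\mathbb E_Q\mathcal L_{\mathcal S'}+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta)}{2m}}. \tag{2}$$

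For centered noise $u$,

$$\mathrm{KL}\big(w+u\,\|\,\mathcal N(0,\rho^2I)\big)=\frac{|w|^2}{2\rho^2}+\mathrm{KL}\big(u\,\|\,\mathcal N(0,\rho^2I)\big). \tag{3}$$

We want to make the last term small while keeping $u$ in a tolerance set.

### 3.1. Second-Order Statistics at Smaller Noise Levels

**Definition 3.1.** The *sampled covariance* of a symmetric convex set $K$ at noise level $\sigma$ is $\Sigma=\mathrm{Cov}(G\mid\sigma G\in K)$. We write $B=I-\Sigma$, and $R$ for the correlation matrix of $\Sigma$.

This is an idealized form of the sampling method in [11]. The conditioned vector is strongly log-concave. For any strongly log-concave $X$ with covariance $\Sigma$, (F1) and the Gaussian Poincaré inequality give

$$0\prec\Sigma\preceq\mathbb E(\nabla T)^2\preceq\mathbb E\nabla T\preceq I. \tag{4}$$

Hence $D_q(\Sigma)$ is finite and nonnegative. The maximum-entropy property of Gaussians gives

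$$\mathrm{KL}\big(X\|\mathcal N(0,I)\big)\ge\tfrac12\mathrm{tr}(\Sigma-I-\ln\Sigma)\ge\tfrac14\|B\|_F^2. \tag{5}$$

Our main result is an upper bound.

**Theorem 3.2.** *Let $X$ be strongly log-concave with mean $\mu$ and covariance $\Sigma$. For every real $q\ge1$, there is $Y\le_{\rm cx}X$ with*

$$\mathrm{KL}\Big(Y\,\Big\|\,\mathcal N\Big(\mu,\frac{I}{C^2q}\Big)\Big)\le D_q(\Sigma).$$

The proof is in Apps. A–D. Passing from $X$ to $Y$ increases no expected convex loss and violates no closed convex constraint. Neither symmetry nor smoothness is required. The theorem therefore also covers Gibbs posteriors, under a Gaussian prior, of adversarial losses that are convex in the trained weights.

The next lemma shows that $D_q$ is the right function of $\Sigma$.

**Lemma 3.3.** *For every $0\prec\Sigma\preceq I$, there is a centered box $K_\Sigma$, possibly with infinite sides, such that $\mathrm{Cov}(G\mid G\in K_\Sigma)=\Sigma$ and*

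$$-\ln\mathbb P\big(G\in\sqrt{q/3}\,K_\Sigma\big)\ge D_q(\Sigma)\qquad\text{for all }q\ge1.$$

**Proof 3.3.** A standard normal variable conditioned on $[-a,a]$ has variance $1-b(a)$, where

$$b(a)=e^{-a^2/2}\Big(\frac1a\int_0^ae^{-x^2/2}dx\Big)^{-1}\le e^{-a^2/3}$$

by Jensen's inequality. The function $b$ is continuous, with limits $1$ at zero and $0$ at infinity. Along each eigenvector of $B$, choose the half-width $a$ so that $b(a)$ is the eigenvalue.

A square lies in its circumscribed disk, so $\mathbb P(|G_1|\le x)^2\le1-e^{-x^2}$. For $x=a\sqrt{q/3}$, this is at most $1-b(a)^q$. Multiply over the axes. ∎

**Corollary 3.4.** *Let $K$ be closed, symmetric and convex with nonempty interior, and let $\Sigma=\mathrm{Cov}(G\mid G\in K)$. For every $q\ge1$,*

$$\mathbb P\big(G\in C\sqrt q\,K\big)\ \ge\ \det\big(I-(I-\Sigma)^q\big)^{1/2}\ \ge\ \mathbb P\big(G\in\sqrt{q/3}\,K_\Sigma\big).$$

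**Proof 3.4.** The vector $Y$ of Thm. 3.2 lies in $K$. Any law supported in $K$ has divergence at least $-\ln P(K)$ from $P$. This gives the first inequality, and the second is Lem. 3.3. ∎

### 3.2. The Adversarial Bound and Its Tightness

**Corollary 3.5.** *Fix $\gamma,\sigma,\delta>0$. With probability at least $1-\delta$, the following holds for all $w$, all tolerance sets $K$ for $w$, and all integers $q\ge1$. If $\Sigma$ is the sampled covariance of $K$ at level $\sigma$, then*

$$\mathcal L_{0,\mathcal D'}(f_w)\le\mathcal L_{\gamma,\mathcal S'}(f_w)+\sqrt{\frac1{2m}\Big(\frac{C^2q|w|^2}{2\sigma^2}+D_q(\Sigma)+\ln\frac{4q^2\sqrt m}{\delta}\Big)}.$$

**Proof 3.5.** For each $q$, apply (2) to the loss with margin $\gamma/2$, with prior variance $\sigma^2/(C^2q)$ and failure probability $\delta/(2q^2)$. Take the posterior $w+\sigma Y$, where $Y$ comes from Thm. 3.2, and use (3).

Since $\sigma Y\in K$, the perturbation changes each margin by at most $\gamma/2$. Hence $\mathcal L_{0,\mathcal D'}(f_w)\le\mathbb E_Q\mathcal L_{\gamma/2,\mathcal D'}$ and $\mathbb E_Q\mathcal L_{\gamma/2,\mathcal S'}\le\mathcal L_{\gamma,\mathcal S'}(f_w)$. ∎

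Let $\mathcal C(w,K)$ be the infimum of (3) over $0<\rho\le\sigma$ and all centered $u$ supported in $K$. Put

$$\Psi(w,\Sigma)=\inf_{q\ge1}\Big\{\frac{q|w|^2}{2\sigma^2}+D_q(\Sigma)\Big\}.$$

**Corollary 3.6.** *For every $w$ and every $0\prec\Sigma\preceq I$,*

$$\tfrac13\Psi(w,\Sigma)\le\sup_K\mathcal C(w,K)\le C^2\Psi(w,\Sigma),$$

*where $K$ ranges over closed symmetric convex sets with sampled covariance $\Sigma$ at level $\sigma$.*

**Proof 3.6.** The upper bound follows from Thm. 3.2 and (3). For the lower bound, take $K=\sigma K_\Sigma$. Given $\rho\le\sigma$, set $q=3\sigma^2/\rho^2$. By Lem. 3.3, (3) is at least $q|w|^2/(6\sigma^2)+D_q(\Sigma)$. ∎

**Remark 1.** Up to a universal factor, $\Psi$ is the smallest function of $w$ and $\Sigma$ that bounds $\mathcal C(w,K)$ for all such $K$. This tightness concerns the KL term. It is not a lower bound on the generalization gap of a particular network.

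## 4. Estimation and Optimization

### 4.1. Estimation of the Frobenius Statistic

The leading term of $D_2$ is $\frac12\|B\|_F^2$. It can be estimated from inner products of weight samples.

**Lemma 4.1.** *Let $x_1,\dots,x_M$ be $M\ge2$ independent samples of $G$ conditioned on $\sigma G\in K$, where $K$ is symmetric and convex. The average of $\langle x_i,x_j\rangle^2-|x_i|^2-|x_j|^2+N$ over $i<j$ has mean $\|B\|_F^2$ and variance at most*

$$\frac{16\|B\|_F^2}{M}+\frac{32N^2}{M(M-1)}.$$

**Proof 4.1.** The summand is $\mathrm{tr}[(I-x_ix_i^\top)(I-x_jx_j^\top)]$. Let $\mathcal K$ be the covariance operator of $x_1x_1^\top$. By (F1) and the Gaussian Poincaré inequality, $\|\mathcal K\|\le4$. The Hoeffding decomposition gives the variance $4\langle B,\mathcal KB\rangle/M+2\,\mathrm{tr}\,\mathcal K^2/(M(M-1))$. ∎

### 4.2. Optimization of the Second-Order Statistics

The link between the Frobenius penalty and the bound of [11] is proved there for equicorrelated weights. For $D_q$, no such restriction is needed.

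**Lemma 4.2.** *Let $0\prec\Sigma\preceq I$. Shrinking all off-diagonal entries of $\Sigma$ by a common factor in $[0,1]$ does not increase any $D_q$. Moreover,*

$$\tfrac12\|B\|_F^2\le D_2(\Sigma)\le\tfrac12\|B\|_F^2\ln\frac e{\lambda_{\min}(\Sigma)},\qquad\|B\|_F^2\le\sum_i(1-\Sigma_{ii})^2+\|R\|_F^2-N.$$

**Proof 4.2.** The function $D_q=\sum_{j\ge1}\mathrm{tr}(B^{qj})/(2j)$ is convex and invariant under conjugation by diagonal sign matrices. The shrunken matrix is an average of such conjugates, which proves the first claim.

For the second, apply $x\le-\ln(1-x)\le x\ln\frac e{1-x}$ to the eigenvalues of $B^2$, and use $I-B^2\succeq\Sigma$. The last inequality follows from $|\Sigma_{ij}|\le|R_{ij}|$. ∎

One may also optimize the shape of the noise before restricting it. For a norm ball, the optimal shape produces a threshold.

**Theorem 4.3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^N$, $N\ge2$, and let $A$ minimize $\mathbb E\|AG\|$ subject to $\det A=1$. For all $0<\eta\le1/4$,*

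$$\mathbb P\big(\|AG\|\le\eta\,\mathbb E\|AG\|\big)\le\exp\big(-N^{1-16\eta^2}/220\big).$$

The proof is in App. E and does not use (F2). Paouris, Tikhomirov and Valettas [20, Thm. 1.1] obtain the exponent $1-O(\eta^2)$ for unconditional norms, but only $1/4-O(\eta^2)$ for general norms. The $\ell_\infty$ norm shows that Thm. 4.3 is optimal apart from its constants [20, Eq. (1.7)].

**Remark 2.** Suppose that the tolerance set is the unit ball of the norm. At $\rho=1/(2\mathbb E\|AG\|)$, Gaussian noise $\rho AG$ is tolerated with probability at least $1/2$. At $2/\eta$ times that level, every perturbation supported in the ball has divergence at least $N^{1-16\eta^2}/220$ from the noise. Once the covariance is optimized, non-Gaussian posteriors cannot support a much wider prior cheaply.

## 5. Examples and Limitations

**The effect of correlation.** Fix integers $h,p\ge2$, and let $N=h^p$, $r=N/h$ and $|w|=\sigma$. Split the weights into $r$ groups of size $h$, and let $\Pi$ average within each group. The covariances

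$$\Sigma_0=I-\frac{1-1/r}{h}I,\qquad\Sigma_1=I-(1-1/r)\Pi$$

have the same diagonal.

For the uncorrelated one, $D_p(\Sigma_0)\le-\frac N2\ln(1-1/N)\le1$, so $\Psi\le p/2+1$. Yet $-\ln\det\Sigma_0\ge N^{1-1/p}-1$, and by (5) the sampled noise itself has divergence at least $N^{1-2/p}/16$.

For the correlated one, $D_q(\Sigma_1)\ge\frac r2\ln2$ whenever $q\le r/2$, so $\Psi\ge r/4$. By Cor. 3.6, correlation alone raises the worst-case complexity from $O(p)$ to $\Omega(N^{1-1/p})$.

**Limiting cases.** Taking $q=1$ and shrinking $K$ to a point turns Cor. 3.4 into the slicing theorem [12] for symmetric bodies. Taking $q=\ln(2N)/\lambda_{\min}(\Sigma)$ gives $\mathbb P(G\in C\sqrt qK)\ge1/2$. In the same limit, this becomes the $\sqrt{\ln N}$ bound on the Gaussian mean norm in isotropic position [2]. Both limits are known consequences of (F2).

**Convexity.** Cor. 3.4 fails without convexity. A union of tiny balls around the vertices of $[-a,a]^N$, with $a$ slightly below $1$, has sampled covariance close to $I$. Any fixed dilate of it has arbitrarily small Gaussian measure. For deep networks, our bound thus applies to convex subsets of the tolerated perturbations, rather than to arbitrary sublevel sets of the loss.

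## 6. Related Work

Spectrally normalized PAC-Bayesian bounds [19] were extended to particular attacks in [8] and to the worst-case attack in [21]. Correlated Gaussian posteriors are studied in [11, 22]. These works choose a Gaussian posterior and verify a perturbation condition for it. We start from the covariance of restricted noise and construct the posterior.

Hargé [10] showed that a centered strongly log-concave vector satisfies $X\le_{\rm cx}G$, and Thm. 3.2 is a converse to this. Martingale comparisons with Gaussians appear in [6, 2], where isotropic vectors incur a factor $\sqrt{\ln N}$. Approximate converses for isotropic vectors and their sums are studied in [23]. A comparison at a small Gaussian scale, for $\Sigma\succeq I/2$, appears in [24, Lem. 32]. Its use of (F1) and Gaussian interpolation is close to our App. E. The eigenvalues of $B$ are normalized convex influences in the sense of [4]. To our knowledge, the dependence on $(I-\Sigma)^q$ and the extremality of boxes across noise levels are new.

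Several tools are borrowed. Lem. A.1 is a known form of the matrix-valued modified log-Sobolev inequality; see [15]. The link between entropy contraction and set expansion goes back to [1]. Stochastic localization is due to Eldan [5], and our use of a spectral potential with the symmetry of third moments follows Guan [9]. The conversion of a volatility error into a drift in App. C follows [7].

## 7. Conclusion

On convex tolerance sets, the sampled weight covariance determines the worst-case PAC-Bayesian complexity at all smaller noise levels, up to universal constants. The worst case is a box, and its cost is described by $\det(I-(I-\Sigma)^q)$. This gives the Frobenius penalty of S²O a justification that does not assume Gaussian posteriors. Reducing the constant far enough for numerical certificates remains open.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

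[2] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

[3] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[4] A. De, S. Nadimpalli, and R. Servedio. Convex influences. arXiv:2109.03107.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[6] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, 2014.

[7] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

[8] F. Farnia, J. Zhang, and D. Tse. Generalizable adversarial training via spectral normalization. In *ICLR*, 2019.

[9] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.

[10] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.

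[11] G. Jin, X. Yi, W. Huang, S. Schewe, and X. Huang. Enhancing adversarial training with second-order statistics of weights. In *CVPR*, 2022. Extended version: arXiv:2603.01264.

[12] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2013.

[14] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[15] H. Li, M. Junge, and N. LaRacuente. Graph Hörmander systems. arXiv:2006.14578.

[16] E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 1973.

[17] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. In *ICLR*, 2018.

[18] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099.

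[19] B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018.

[20] G. Paouris, K. Tikhomirov, and P. Valettas. Hypercontractivity, and lower deviation estimates in normed spaces. arXiv:1906.03208.

[21] J. Xiao, R. Sun, and Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. In *NeurIPS*, 2023.

[22] X. Yi, G. Jin, X. Huang, and S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100.

[23] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

[24] Stochastic convex optimization with one-point feedback breaking the cubic barrier on every convex body. arXiv:2612.49284.

## A. Weakly Constrained Directions

In Apps. A–D, $X$ is strongly log-concave. Translation preserves this property, so we assume $\mu=0$. Put

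$$k=\mathrm{tr}B^q,\qquad\tau=2^{-7},\qquad\beta_0=2^{-12}.$$

Let $E$ be the span of the eigenvectors of $B$ with eigenvalues above $\beta_0$. The *rate* of a continuous martingale $M$ is the matrix $d\langle M\rangle_t/dt$.

We will construct a martingale dominated by a linear image of $X$, whose rate has only $O(ks)$ eigenvalues below $s$ in expectation. This appendix treats $E^\perp$. App. B treats $E$ and the remaining exceptional directions. App. C turns the eigenvalue count into a KL bound.

For a bounded random matrix $P\succeq0$, define

$$\mathrm{Ent}(P)=\mathbb E\,\mathrm{tr}(P\ln P)-\mathrm{tr}(\mathbb EP\ln\mathbb EP).$$

Every bounded random symmetric matrix $\Theta$ satisfies

$$\mathbb E\,\mathrm{tr}(P\Theta)\le\mathrm{Ent}(P)+\mathbb E\,\mathrm{tr}\big[(\mathbb EP)(e^\Theta-I)\big]. \tag{6}$$

To see this, apply Klein's inequality $\mathrm{tr}\,P(\ln P-\ln P')\ge\mathrm{tr}(P-P')$ with $P'=\exp(\ln\mathbb EP+\Theta)$. Then use the Golden–Thompson inequality $\mathrm{tr}P'\le\mathrm{tr}[(\mathbb EP)e^\Theta]$ and take expectations. Singular matrices are covered by continuity.

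**Lemma A.1.** *Let $G,G'$ be jointly Gaussian standard vectors with $\mathbb EG'G^\top=\sqrt t\,I$, where $0\le t\le1$. For bounded measurable $P(\cdot)\succeq0$,*

$$\mathrm{Ent}\big(\mathbb E[P(G')\mid G]\big)\le t\,\mathrm{Ent}\big(P(G')\big).$$

**Proof.** By approximation, assume that $P$ is smooth with bounded derivatives and uniformly positive definite. Let $P_s=\mathbb E[P(W_1)\mid W_s]$ and $\Theta_{i,s}=\mathbb E[\partial_iP(W_1)\mid W_s]$. The second derivative of $\mathrm{tr}(A\ln A)$ in direction $\Theta$ is $g(A,\Theta)$. Itô's formula therefore gives

$$\mathrm{Ent}(P_t)=\frac12\int_0^t\sum_i\mathbb E\,g(P_s,\Theta_{i,s})\,ds.$$

The pairs $(P_s,\Theta_{i,s})$ are martingales, so the integrand is nondecreasing by (F3). Hence $\mathrm{Ent}(P_t)\le t\,\mathrm{Ent}(P_1)$. ∎

**Lemma A.2.** *Let $J=J(W_1)$ be a random orthogonal projection on $\mathbb R^d$ with $\mathbb EJ\preceq aI$, where $0<a<1$. For $0<t\le1$, the expected number $\nu$ of eigenvalues of $\mathbb E[J\mid W_t]$ in $[1/2,1]$ is at most $d(e\sqrt a)^{1/t}$.*

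**Proof.** Assume $\nu>0$. Let $P=P(W_t)$ be the corresponding spectral projection, and put $P'=\mathbb E[P\mid W_1]$. Since $P\ln P=0$ and $\mathrm{tr}\,\mathbb EP=\nu$, concavity gives $\mathrm{Ent}(P)\le\nu\ln(d/\nu)$. By Lem. A.1, $\mathrm{Ent}(P')\le t\nu\ln(d/\nu)$.

Also, $\mathbb E\,\mathrm{tr}(P'J)=\mathbb E\,\mathrm{tr}(PJ)\ge\nu/2$. Apply (6) to $P'$ and $\Theta=\ln(1/a)J$, for which $\mathbb E(e^\Theta-I)\preceq I$. This gives

$$\frac\nu2\ln\frac1a\le t\nu\ln\frac d\nu+\nu,$$

which rearranges to the claim. ∎

With $T$ from (F1), put $\Gamma_t=\mathbb E[\nabla T(W_1)\mid W_t]$. Then $0\preceq\Gamma_t\preceq I$ and

$$\mathbb E[T(W_1)\mid W_t]=\int_0^t\Gamma_s\,dW_s. \tag{7}$$

**Lemma A.3.** *For $0<t\le1/(24q)$, there is a random subspace $E'\subset E^\perp$ with $\mathbb E\dim E'\le k$ such that $|\Gamma_tv|\ge|v|/4$ for all $v\perp E+E'$.*

**Proof.** Let $F=I-\nabla T(W_1)$. Then $0\preceq F\preceq I$, and $\mathbb EF\preceq B$ by (4). In particular, $F$ vanishes on $\ker B$ almost surely.

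For $j\ge1$, set $\beta_j=\beta_{j-1}^2$, and let $\Pi_j$ be the spectral projection of $B$ for $(\beta_j,\beta_{j-1}]$. Its rank is at most $k\beta_{j-1}^{-2q}$. Let $J_j$ be the spectral projection of $\Pi_jF\Pi_j$ for $[\beta_{j-1}^{1/2},1]$. Then $\mathbb EJ_j\preceq\beta_{j-1}^{1/2}\Pi_j$.

Let $E'$ be spanned by the eigenvectors of the matrices $\mathbb E[J_j\mid W_t]$ with eigenvalues at least $1/2$. Apply Lem. A.2 on the range of each $\Pi_j$. Since $e\le\beta_0^{-1/8}$,

$$\mathbb E\dim E'\le k\sum_j\beta_{j-1}^{-2q+1/(8t)}\le k\sum_j\beta_{j-1}\le k.$$

For $v\perp E$, write $v_j=\Pi_jv=J_jv_j+(I-J_j)v_j$. The vectors $J_jv_j$ are orthogonal, so

$$|F^{1/2}v|\le\Big(\sum_j\langle v_j,J_jv_j\rangle\Big)^{1/2}+\sum_j\beta_{j-1}^{1/4}|v_j|.$$

The last sum is at most $|v|/7$, because $\sum_j\beta_{j-1}^{1/2}<1/49$. If also $v\perp E'$, the conditional Minkowski inequality gives

$$\langle v,\mathbb E[F\mid W_t]v\rangle\le(2^{-1/2}+1/7)^2|v|^2\le\tfrac34|v|^2.$$

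Thus $\langle v,\Gamma_tv\rangle\ge|v|^2/4$. ∎

## B. Strongly Constrained Directions

**Lemma B.1.** *Let $X'$ be an invertible linear image of $X$, with covariance $A_0$. In each case below, there is a continuous square-integrable martingale on $[0,\tau]$ with $M_0=0$, $M_\tau\le_{\rm cx}X'$, and rate $H_t$ as described.*

*(a) $H_t\succ0$ and $\mathbb EH_t^{-1}\preceq e^{9t}A_0^{-1}$.*

*(b) Suppose that $E$ is invariant under $A_0$, with eigenvalues $\lambda_1,\dots,\lambda_r$ on $E$. For each $t$, there is a random subspace $E''\subset E$ with*

$$\mathbb E\dim E''\le e^3\sum_ie^{-\lambda_i},\qquad\langle v,H_tv\rangle\ge\tfrac12|\Pi_Ev|^2\quad\text{for all }v\perp E'',$$

*where $\Pi_E$ is the orthogonal projection onto $E$.*

**Proof.** *The process.* Let $p$ be the density of $X'$, and consider the probability densities

$$p_t(x)\propto p(x)\exp\big(\langle\theta_t,x\rangle-\tfrac12\langle x,S_tx\rangle\big),$$

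with means $M_t$ and covariances $A_t$. Choose $H=H(A)$ with $0\preceq H\preceq A$ and $H^{1/2}$ smooth in $A$. Starting from zero, solve

$$d\theta=A^{-1}H^{1/2}dW+A^{-1}HA^{-1}M\,dt,\qquad dS=A^{-1}HA^{-1}dt.$$

The coefficients are smooth in $(\theta,S)$, so a solution exists up to an explosion time. Since $S_t\succeq0$, each $p_t$ is log-concave. By (4) after rescaling, $A_t$ is uniformly bounded. Itô's formula gives

$$dp_t(x)=p_t(x)\langle x-M,A^{-1}H^{1/2}dW\rangle,\qquad dM=H^{1/2}dW.$$

Under $p_t$, put $\xi=A^{-1/2}(x-M)$ and $\mathcal T(v)=\mathbb E_{p_t}[\langle\xi,v\rangle\xi\xi^\top]$. Write $\Omega=A^{-1/2}HA^{-1/2}=\sum_ln_le_le_l^\top$ in an orthonormal eigenbasis, so that $0\le n_l\le1$. Then

$$dA=A^{1/2}\big[\mathcal T(A^{-1/2}H^{1/2}dW)-\Omega\,dt\big]A^{1/2},$$

and consequently

$$d(A^{-1})=A^{-1/2}\Big[-\mathcal T(A^{-1/2}H^{1/2}dW)+\Big(\Omega+\sum_ln_l\mathcal T(e_l)^2\Big)dt\Big]A^{-1/2}. \tag{8}$$

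The array $\mathcal T_{ijl}=\langle e_i,\mathcal T(e_l)e_j\rangle$ is fully symmetric. By (F2),

$$\sum_{j,l}\mathcal T_{ijl}^2\le8\quad\text{for each }i,\qquad\sum_l\mathcal T(e_l)^2\preceq8I. \tag{9}$$

Hence $e^{-9t}\langle v,A_t^{-1}v\rangle$ is a nonnegative local supermartingale for every $v$. So $A_t^{-1}$ is almost surely bounded on finite time intervals, up to explosion. The same is true of $M$, whose rate is bounded. All coefficients therefore stay bounded, and there is no explosion.

Each $p_t(x)$ is a nonnegative local martingale, so $\mathbb Ep_t\le p$. Both sides integrate to one, so they agree almost everywhere. Jensen's inequality now gives $M_\tau\le_{\rm cx}X'$.

*Part (a).* Take $H=A$ and use the supermartingale above.

*Part (b).* If $E=\{0\}$, take $M=0$. Otherwise, let $U:\mathbb R^r\to\mathbb R^N$ be an isometry onto $E$, and set

$$Z=U^\top A^{-1}U,\qquad H=U(I+Z)^{-1}U^\top.$$

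The matrix $O=A^{-1/2}UZ^{-1/2}$ is an isometry, and $\Omega=OZ(I+Z)^{-1}O^\top\preceq I$. So this choice of $H$ is allowed.

Fix a time, and let $(z_i,u_i)$ be the eigenpairs of $Z$. We may take $e_i=Ou_i$ and $n_i=z_i/(1+z_i)$ for $i\le r$, with $n_i=0$ for $i>r$. By (8), in the basis $(u_i)$,

$$\text{drift of }Z_{ii}=z_i\Big(n_i+\sum_{j,l}n_l\mathcal T_{ijl}^2\Big),\qquad\frac{d\langle Z_{ij}\rangle}{dt}=z_iz_j\sum_ln_l\mathcal T_{ijl}^2.$$

Let $\alpha=1/(1-12t)\in[1,2]$ and $y_i=\alpha/z_i$. Define

$$\Phi=\mathrm{tr}\exp(-\alpha Z^{-1})=\sum_{i\le r}e^{-y_i}.$$

The second derivative of $\mathrm{tr}\,\psi(Z)$ in direction $\Theta$ is $\sum_{i,j}\frac{\psi'(z_i)-\psi'(z_j)}{z_i-z_j}\Theta_{ij}^2$. Since $\alpha'=12\alpha^2$, the drift of $\Phi$ equals

$$-12\alpha\sum_{i\le r}y_ie^{-y_i}+\sum_{i\le r}n_iy_ie^{-y_i}+\sum_{i,l\le r}\sum_{j\le N}n_ly_ie^{-y_i}\mathcal T_{ijl}^2+\frac12\sum_{i,j,l\le r}n_lh_{ij}\mathcal T_{ijl}^2, \tag{10}$$

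where

$$h_{ij}=\frac{y_i^2e^{-y_i}-y_j^2e^{-y_j}}{y_j-y_i}=(\zeta^2-2\zeta)e^{-\zeta}$$

for some $\zeta$ between $y_i$ and $y_j$. Quotients at equal arguments are read as derivatives.

We bound the last three terms of (10), using $n_l\le\min(1,\alpha/y_l)$.

- The second term is at most $\alpha\Phi$.
- In the third, put $y=\min(y_i,y_l)$. As $(1+y)e^{-y}$ decreases, $n_ly_ie^{-y_i}\le(1+\alpha)e^{-y}$. Charge each summand to an index attaining the minimum. By (9), the total is at most $16(1+\alpha)\Phi$.
- In the fourth, put $y=\min(y_i,y_j,y_l)$. As $(y^2+2y+2)e^{-y}$ decreases, $n_lh_{ij}\le(\alpha y+2\alpha+2)e^{-y}$. The minimum can occupy three positions, so (9) bounds the total by $12\alpha\sum_iy_ie^{-y_i}+24(1+\alpha)\Phi$.

The terms containing $\sum_iy_ie^{-y_i}$ cancel. The drift is thus at most $(41\alpha+40)\Phi\le128\Phi$. For $t\le\tau$, this gives $\mathbb E\Phi_t\le e\Phi_0=e\sum_ie^{-\lambda_i}$.

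Let $E''$ be spanned by the vectors $Uu_i$ with $z_i>1$. Each contributes at least $e^{-2}$ to $\Phi$, which bounds $\mathbb E\dim E''$. On the other eigenvectors, $(1+z_i)^{-1}\ge1/2$. ∎

## C. From Eigenvalue Counts to Divergence

**Lemma C.1.** *Let $M$ be a continuous square-integrable martingale on $[0,\tau]$ with $M_0=0$ and rate $H_t\succ0$. Suppose that, for $0<t\le\tau$ and $0<s\le s_0$, the expected number of eigenvalues of $H_t$ below $s$ is at most $\kappa s$. Put $c^2=s_0\tau/2$. Then there is a centered $Y_0$ with $cY_0\le_{\rm cx}M_\tau$ and*

$$\mathrm{KL}\big(Y_0\|\mathcal N(0,I)\big)\le\kappa s_0,\qquad\mathrm{Cov}\,Y_0\preceq I,\qquad\mathrm{tr}(I-\mathrm{Cov}\,Y_0)\le2\kappa s_0.$$

**Proof.** Set $s_t=s_0(1-t/\tau)$ and $v_t=\int_t^\tau s_r\,dr$. Then $v_0=c^2$ and $s_t^2/v_t=2s_0/\tau$.

Write $dM=H^{1/2}dW$. By spectral calculus, define $L_t=\min(H_t,s_t)^{1/2}$ and $O_t=L_tH_t^{-1/2}$, so that $0\preceq O_t\preceq I$. With an independent Brownian motion $W'$, put

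$$d\widehat W=O\,dW+(I-O^2)^{1/2}dW'.$$

By Lévy's characterization, $\widehat W$ is a Brownian motion, and $d\langle M,\widehat W\rangle=L\,dt$.

Define $cY_0=\mathbb E[M_\tau\mid\widehat W]$. Jensen's inequality gives $cY_0\le_{\rm cx}M_\tau$. Testing against stochastic integrals adapted to $\widehat W$, and using martingale representation, we obtain

$$cY_0=\int_0^\tau\bar L_t\,d\widehat W_t,\qquad\bar L_t=\mathbb E[L_t\mid\widehat W_r,\ r\le t].$$

Let $\Delta_t=\sqrt{s_t}\,I-\bar L_t$. Then $0\preceq\Delta_t\preceq\sqrt{s_t}\,I$. The hypothesis gives $\mathbb E\,\mathrm{tr}\Delta_t\le\kappa s_t^{3/2}$, and hence $\mathbb E\|\Delta_t\|_F^2\le\kappa s_t^2$.

For $t<\tau$, put $u_t=-\int_0^tv_r^{-1}\Delta_r\,d\widehat W_r$. By the Itô isometry and Fubini's theorem,

$$\mathbb E\int_0^\tau s_t|u_t|^2dt=\int_0^\tau\frac{\mathbb E\|\Delta_r\|_F^2}{v_r}\,dr\le2\kappa s_0.$$

Similarly, $\mathbb E|v_tu_t|^2\le2\kappa s_0v_t\to0$ as $t\to\tau$. Integrating $d(vu)=-su\,dt-\Delta\,d\widehat W$ therefore yields

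$$cY_0=\int_0^\tau\sqrt{s_t}\,\big(d\widehat W_t+\sqrt{s_t}\,u_t\,dt\big).$$

Without the drift, this integral has law $\mathcal N(0,c^2I)$. The KL bound follows from (F4) and data processing.

Finally, $c^2(I-\mathrm{Cov}\,Y_0)=\int_0^\tau\mathbb E(s_tI-\bar L_t^2)\,dt$, and $0\preceq s_tI-\bar L_t^2\preceq2\sqrt{s_t}\,\Delta_t$. The trace of the integral is at most $2\kappa\int_0^\tau s_t^2dt\le2\kappa s_0c^2$. ∎

## D. Proof of Thm. 3.2

Put $\Lambda=I-B^q$. Then $0\prec\Lambda\preceq I$, and $\Lambda\preceq q\Sigma$ by Bernoulli's inequality. Hence $\widetilde X=3\sqrt q\,\Lambda^{-1/2}X$ has covariance at least $9I$.

**Three martingales.** Take the following martingales on $[0,\tau]$, independently.

1. Let $M^{(1)}_t=3\sqrt q\,\mathbb E[T(W_1)\mid W_{t/(9q)}]$. Then $M^{(1)}_\tau\le_{\rm cx}3\sqrt qX$. By (7), its rate is $\Gamma^2$, where $\Gamma=\Gamma_{t/(9q)}$.
2. Let $M^{(2)}$, with rate $H^{(2)}$, come from Lem. B.1(b) applied to $3\sqrt qX$.
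3. Let $M^{(3)}$, with rate $H^{(3)}$, come from Lem. B.1(a) applied to $\widetilde X$. Then $\mathbb E(H^{(3)}_t)^{-1}\preceq e^{9\tau}I/9\preceq I/8$.

Set

$$M=\tfrac13\big(\Lambda^{-1/2}M^{(1)}+\Lambda^{-1/2}M^{(2)}+M^{(3)}\big).$$

By convexity, $M_\tau\le_{\rm cx}\widetilde X$. By independence, the rate of $M$ is $(L+H^{(3)})/9$, where $L=\Lambda^{-1/2}(\Gamma^2+H^{(2)})\Lambda^{-1/2}$.

**Few eigenvalues of $L$ are small.** Fix $0<t\le\tau$. For $b\in[\beta_0,1]$, convexity gives $\ln(1/b)\le9(1-b)$, so $e^{-9q(1-b)}\le b^q$. The subspaces in Lems. A.3 and B.1(b) therefore satisfy

$$\mathbb E\dim(E'+E'')\le(1+e^3)k\le22k.$$

Let $v\perp E'+E''$, and write $v=v_0+v_1$ with $v_0\in E$ and $v_1\perp E$. Then $v_1\perp E'$, so $|v_1|\le4|\Gamma v_1|\le4|\Gamma v|+4|v_0|$. Also, $|v_0|^2\le2\langle v,H^{(2)}v\rangle$. By Cauchy–Schwarz,

$$|v|^2\le\big(4|\Gamma v|+5|v_0|\big)^2\le66\,\langle v,(\Gamma^2+H^{(2)})v\rangle.$$

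Since $\Lambda\preceq I$, the vector $x=\Lambda^{1/2}v$ satisfies $\langle x,Lx\rangle\ge|x|^2/66$. By the min–max principle, the spectral projection $P$ of $L$ for $[0,1/66)$ has $\mathbb E\,\mathrm{tr}P\le22k$.

**The third martingale covers the remaining directions.** Let $x$ be a unit eigenvector of $L+H^{(3)}$ with eigenvalue below $s\le1/132$. Then $|(I-P)x|^2\le66s\le1/2$. By Cauchy–Schwarz,

$$\tfrac14\le\langle x,Px\rangle^2\le\langle x,H^{(3)}x\rangle\,\langle Px,(H^{(3)})^{-1}Px\rangle\le s\,\langle x,P(H^{(3)})^{-1}Px\rangle.$$

Summing over an orthonormal family of such eigenvectors bounds their number by $4s\,\mathrm{tr}[P(H^{(3)})^{-1}]$. The matrices $P$ and $H^{(3)}$ are independent, so the expectation is at most $4s\cdot22k/8=11ks$.

**The divergence.** After dividing the rate by $9$, Lem. C.1 applies to $M$ with $\kappa=99k$ and $s_0=2^{-12}$. Here $c=2^{-10}$ and $\kappa s_0\le k/4$. With the resulting $Y_0$, define

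$$Y=\frac{\Lambda^{1/2}Y_0}{C\sqrt q}.$$

Since $C=3/c$ and $cY_0\le_{\rm cx}\widetilde X$, we have $Y\le_{\rm cx}X$. A linear change of variables gives

$$\begin{aligned}
\mathrm{KL}\Big(Y\,\Big\|\,\mathcal N\Big(0,\frac I{C^2q}\Big)\Big)
&=\mathrm{KL}\big(Y_0\|\mathcal N(0,I)\big)-\tfrac12\ln\det\Lambda-\tfrac12\mathrm{tr}(B^q\,\mathrm{Cov}\,Y_0)\\
&\le\frac k4+D_q(\Sigma)-\frac12\Big(k-\frac k2\Big)=D_q(\Sigma).
\end{aligned}$$

The inequality uses $0\preceq B^q\preceq I$ and the covariance bounds of Lem. C.1. ∎

## E. Proof of Thm. 4.3

Let $f(x)=\|Ax\|/\mathbb E\|AG\|$. By first-order optimality of $A$, the matrix $\mathbb E[\nabla f(G)G^\top]$ is a multiple of $I$. Its trace is $\mathbb Ef(G)=1$, so it equals $I/N$.

**Entropy of the Hessian.** Let $G'$ be an independent copy of $G$. For $0\le r<1$, put

$$f_r(x)=\mathbb Ef\big(x+\sqrt{1-r^2}\,G'\big),\qquad\omega_r=\nabla^2f_r(rG)\succeq0.$$

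Gaussian integration by parts gives $\mathbb E\omega_r=I/N$. Together with $\langle\nabla f(x),z\rangle\le f(z)$, it also gives $\mathrm{tr}\,\omega_r\le(1-r^2)^{-1/2}$. Thus, at $r_0=2^{-1/2}$,

$$\mathrm{Ent}(\omega_{r_0})\le\ln(\sqrt2N)\le\tfrac32\ln N.$$

For $r\le r_0$, the matrix $\omega_r$ is obtained from $\omega_{r_0}$ by Gaussian averaging with correlation $r/r_0$. Lem. A.1 gives

$$\mathrm{Ent}(\omega_r)\le3r^2\ln N. \tag{11}$$

**Interpolation.** Let $X$ be $G$ conditioned on $f(G)\le\eta$. Take $T$ from (F1), and put $F=I-\nabla T(G)$ and $b=\mathrm{tr}B/N$. By (4), $\mathbb EF\preceq B$ and $b<1$. Also $b>0$, since otherwise $F=0$ and the bounded vector $X$ would be Gaussian.

Set $\lambda=\ln(1/b)$. Since $e^{\lambda F}-I\preceq e^\lambda F$, (6) and (11) give

$$\lambda\,\mathbb E\,\mathrm{tr}(\omega_rF)\le3r^2\ln N+1.$$

Now consider

$$h(r)=\mathbb E\big\langle\nabla f\big(rG+\sqrt{1-r^2}\,G'\big),T(G)\big\rangle.$$

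We have $h(0)=0$ and $h(r)\le\mathbb Ef(X)\le\eta$. Gaussian interpolation, justified by the Hermite expansions of $\nabla f$ and $T$, gives

$$h'(r)=\mathbb E\,\mathrm{tr}\big(\omega_r\nabla T(G)\big)\ge1-\frac{3r^2\ln N+1}{\lambda}.$$

Integrating over $[0,2\eta]\subset[0,r_0]$ yields $\eta\ge2\eta-(8\eta^3\ln N+2\eta)/\lambda$. Hence $\lambda\le8\eta^2\ln N+2$, that is, $b\ge e^{-2}N^{-8\eta^2}$. Finally, by (5),

$$-\ln\mathbb P\big(f(G)\le\eta\big)=\mathrm{KL}\big(X\|\mathcal N(0,I)\big)\ge\frac{\|B\|_F^2}4\ge\frac{Nb^2}4\ge\frac{N^{1-16\eta^2}}{4e^4}.$$

Since $4e^4<220$, the theorem follows. ∎
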